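# Ranking Facts by Approximate Shapley Value for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Deutch, Frost, Kimelfeld and Monet rank the facts behind a query answer with CNF Proxy, a substitute for the Shapley value that takes linear time in the provenance circuit and has no guarantee. We ask for which queries a guarantee is possible at this speed. We consider self-join-free Boolean conjunctive queries, over databases of $n$ facts that are split arbitrarily into endogenous and exogenous ones. We define the *detour width* $w$ of a query and give a randomized algorithm that approximates all Shapley values within relative error $\varepsilon$ in time $\tilde O(n^w/\varepsilon^2)$. The width is one exactly for the acyclic queries that avoid a pattern of four atoms. These include #P-hard queries whose DNF lineages have arbitrarily large polynomial size. For every other acyclic query, even ranking the nonzero values before the zero ones is impossible in almost-linear time, unless triangles can be detected in almost-linear time. For recursively enumerable classes of bounded arity, approximation is randomized fixed-parameter tractable if the detour width is bounded, and W[1]-hard otherwise.

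## 1 Introduction

The Shapley value measures how much a database fact contributes to a query answer [19]. Suppose that a traveller learns that some acceptable origin is connected to some acceptable destination, either directly or with one stop:

$$
\begin{aligned}
q_{\mathrm{dir}}&=\exists x,y:\ \mathrm{Origin}(x)\wedge \mathrm{Flight}(x,y)\wedge \mathrm{Dest}(y),\\
q_{\mathrm{stop}}&=\exists x,y,z:\ \mathrm{Origin}(x)\wedge \mathrm{Leg}_1(x,y)\wedge \mathrm{Leg}_2(y,z)\wedge \mathrm{Dest}(z).
\end{aligned}
$$

A useful explanation lists the airports and flights in order of contribution. Both queries are self-join-free variants of the running example of Deutch et al. [12]. Both have provenance circuits of linear size, and for both, exact Shapley values are #P-hard to compute [19].

For instances on which exact computation fails, Deutch et al. propose to give up the values and keep only their order. Their heuristic, CNF Proxy, runs in time linear in the provenance circuit. It ranks well in their experiments, although they show that it can assign zero to the most influential fact. The known alternative with a relative guarantee is Monte Carlo sampling [19]. For a query with $k$ atoms, however, a nonzero value can be as small as $\Theta(n^{-k})$, and sampling then needs $\Omega(n^k)$ permutations to notice it.

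This raises a question: *for which queries can a ranking be about as fast as CNF Proxy and also provably close to the Shapley ranking?* We answer it for self-join-free conjunctive queries. The boundary is neither that of exact computation (hierarchical queries) nor that of linear-time evaluation (acyclic queries). It passes between $q_{\mathrm{dir}}$ and $q_{\mathrm{stop}}$.

The reason is that a derivation loses importance when it can be rerouted between two of its facts. Accounting for such detours relates variables that share no atom. We add these relationships to the graph of the query and call the width of the result the *detour width*, $\mathrm{dw}(q)$. Our contributions are as follows.

- All Shapley values can be approximated within relative error $\varepsilon$ in randomized time $\tilde O(n^{\mathrm{dw}(q)}/\varepsilon^2)$ (Proposition 4.3). The algorithm does not list the derivations, which may be far more numerous.
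- Assuming that triangle detection has no almost-linear algorithm, an acyclic query admits an almost-linear ranking with a multiplicative guarantee if and only if $\mathrm{dw}(q)=1$. The dichotomy covers cyclic queries too, if none of them can be evaluated in almost-linear time (Corollary 5.2). The lower bound for acyclic queries uses exogenous facts.
- For a recursively enumerable class of bounded arity, approximation is randomized fixed-parameter tractable if the detour width is bounded, and W[1]-hard otherwise (Proposition 6.1). When every relation has an identifier column, this holds without exogenous facts (Proposition 6.3).

The results are theoretical. The logarithmic factors have exponents that depend on the query, and we report no experiments.

**Related work.** Livshits et al. [19] proved the dichotomy for exact computation and gave the approximation scheme mentioned above. Alizad and Milani [4] reduce the variance of sampling empirically, by stratifying over relations. Abramovich et al. [3] give anytime approximation and ranking algorithms for the Banzhaf value. Bienvenu et al. [7] study whether a fact is relevant, that is, whether its value is nonzero. In their setting, which has no exogenous facts, relevance for self-join-free queries has the complexity of evaluation. Proposition 6.3 shows that approximation can be harder than both. We know of no earlier classification of the queries by the cost of relative approximation.

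Several of our tools have precedents. Charging an event to a canonical derivation follows Karp, Luby and Madras [18]. Exponential arrival times are standard in reliability estimation [14], and our variance bound is a sprinkling argument in the spirit of [8]. Our graph of detours superposes the contraction graphs used for counting query answers [11], over many choices of free variables. The fans of Section 6 adapt quantified star size [13]. Covering the complement of a relation by dyadic intervals is an idea from join processing [1].

**Paper organization.** Section 2 defines the problems, and Section 3 expresses Shapley values through waiting times. Section 4 introduces the detour width and the algorithm. Section 5 proves the dichotomy for single queries, and Section 6 the one for classes. Section 7 concludes.

## 2 The Shapley Ranking of Facts

**Databases and queries.** Throughout, a *query* $q$ is a Boolean conjunctive query with $k$ atoms over distinct relations $R_1,\dots,R_k$, and with at least one variable. An answer to a non-Boolean query is handled by substituting it for the free variables. We assume that atoms have no constants and no repeated variables. This is achieved by selections in linear time: the discarded facts have value zero, and deleting them changes no other value.

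We write $V_i$ for the variables of atom $i$, and $V_S=\bigcup_{i\in S}V_i$ for $S\subseteq[k]$. The graph $G_q$ joins two variables when they share an atom. Adjacency, paths and connectivity of variables refer to this graph. For a set $K$ of variables, $N(K)$ is the set of variables outside $K$ with a neighbor in $K$. The query is *acyclic* if $G_q$ has a tree decomposition in which every bag is contained in some $V_i$.

A database $D=D_{\mathrm x}\cup D_{\mathrm n}$ has $n$ facts, partitioned into *exogenous* and *endogenous* ones. A relation may contain both kinds. A *witness* is a homomorphism $h$ from $q$ to $D$, and $h_i$ is the fact to which it maps atom $i$.

**Shapley values and rankings.** Start from $D_{\mathrm x}$ and insert the endogenous facts in uniformly random order. The Shapley value $\mathrm{Sh}(f)$ is the probability that inserting $f$ turns $q$ from false to true. We use the following observation of [19]:

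$$\mathrm{Sh}(f)=0\quad\text{or}\quad \mathrm{Sh}(f)\ge n^{-k}.\tag{1}$$

Indeed, if inserting $f$ after a set $E$ turns $q$ true, we may shrink $E$ to the other endogenous facts of one witness. Then $|E|<k$, and the order begins with $E$ followed by $f$ with probability at least $n^{-k}$.

> **PROBLEM:** $\mathsf{Approx}(q)$
> **INPUT:** A database $D=D_{\mathrm x}\cup D_{\mathrm n}$ and $\varepsilon\in(0,1)$.
> **OUTPUT:** For every $f\in D_{\mathrm n}$, a number between $(1-\varepsilon)\mathrm{Sh}(f)$ and $(1+\varepsilon)\mathrm{Sh}(f)$.

A *ranking* is a linear order on $D_{\mathrm n}$. It is *$c$-faithful* if $f$ precedes $g$ whenever $\mathrm{Sh}(f)>c\cdot\mathrm{Sh}(g)$. Sorting the output of $\mathsf{Approx}(q)$ gives a $\frac{1+\varepsilon}{1-\varepsilon}$-faithful ranking. A ranking is *sound* if all facts of positive value precede all facts of value zero. A $c$-faithful ranking is sound however large $c$ is, so we prove lower bounds for the following problem.

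> **PROBLEM:** $\mathsf{Rank}(q)$
> **INPUT:** A database $D=D_{\mathrm x}\cup D_{\mathrm n}$.
> **OUTPUT:** A sound ranking.

Algorithms may be randomized, and succeed with probability at least $2/3$ unless stated otherwise. The query is fixed except in Section 6. The notation $\tilde O$ hides a polynomial in $\log(n/\varepsilon)$ that depends on $q$. *Almost linear* means $n^{1+o(1)}$.

**Example 2.1.** For $q_{\mathrm{stop}}$, take the endogenous facts Origin(JFK), Leg₁(JFK, LHR), Leg₂(LHR, CDG) and Dest(CDG). Each has value $1/4$. Now add the exogenous facts Leg₁(JFK, MUC) and Leg₂(MUC, CDG). Both flights through LHR drop to zero. The cause is a property of the pair (JFK, CDG), which occurs together in no fact.

## 3 Reduction to Waiting Times

In this section we write the Shapley value as the mean of a sum over witnesses that has small relative variance. We assume that a witness exists, since otherwise all values are zero.

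Give each fact $f\in D$ a rate $\lambda_f>0$ and an independent exponential *arrival time* $X_f$ of that rate. Let

$$\pi(f)=\Pr\Big[X_f=\min_h\max_j X_{h_j}\Big]$$

be the probability that $q$ becomes true when $f$ arrives. This is a Barlow–Proschan importance [6].

Suppose that endogenous facts have rate $1$ and exogenous facts have rate $\Lambda$. All exogenous facts then arrive before all endogenous ones, except with probability at most $n^2/\Lambda$. The endogenous facts arrive in uniformly random order. Hence, for $f\in D_{\mathrm n}$,

$$|\pi(f)-\mathrm{Sh}(f)|\le n^2/\Lambda.\tag{2}$$

For a witness $h$ and an atom $i$, define the *waiting time*

$$b_i(h)=\min_{h'}\ \max\{X_{h'_j}: j=i\text{ or }h'_j\ne h_j\},$$

where $h'$ ranges over all witnesses. It is the time at which $q$ becomes true if the facts of $h$ other than $h_i$ are present from the start. For $b\in\mathbb R_{>0}^k$, let

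$$v_i(b)=\int_0^{b_i}\prod_{j\ne i}\min(s,b_j)\,ds.$$

This is the volume of $\{t: 0<t_j<b_j\text{ for all }j,\ t_i=\max_j t_j\}$. The integrand is a monomial between consecutive coordinates of $b$, so $v_i(b)$ takes a constant number of arithmetic operations. Finally, put $\lambda(h)=\prod_j\lambda_{h_j}$ and, for a fact $f$ of $R_i$,

$$Z_f=\sum_{h:\,h_i=f}\lambda(h)\,v_i(b(h)).$$

**Proposition 3.1.** *For all rates and every fact $f$, we have $\mathbb E Z_f=\pi(f)$ and $\mathbb E Z_f^2\le4^k\pi(f)^2$.*

*Proof.* Arrival times are almost surely distinct. Order the witnesses by $\sum_j2^{\mathrm{pos}(h_j)}$, where $\mathrm{pos}$ is the position in the order of arrival. Thus $h$ precedes $h'$ exactly when the latest fact in their symmetric difference belongs to $h'$. The query becomes true when the last fact of the first witness arrives. Therefore

$$\pi(f)=\sum_{h:\,h_i=f}\Pr\big[h\text{ is first and }X_{h_i}=\max_jX_{h_j}\big].$$

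Fix $h$. It is first if and only if $X_{h_j}<c_j$ for every $j$, where

$$c_j=\min_{h':\,h'_j\ne h_j}\ \max\{X_{h'_l}:h'_l\ne h_l\}$$

and $\min\emptyset=\infty$. Since there are no self-joins, the $c_j$ depend only on facts outside $h$.

Moreover, $b_j(h)=\min(c_j,X_{h_j})$. In the definition of $b_j(h)$, the witnesses with $h'_j\ne h_j$ contribute $c_j$. The others contribute at least $X_{h_j}$, with equality for $h'=h$.

Integrating over the positive vectors $t$ whose largest coordinate is $t_i$, the summand for $h$ is thus

$$\lambda(h)\int\Pr[\forall j:t_j<c_j]\prod_je^{-\lambda_{h_j}t_j}\,dt=\lambda(h)\int\Pr[\forall j:t_j<b_j(h)]\,dt=\lambda(h)\,\mathbb E\,v_i(b(h)).$$

This proves the first claim.

As a function of the vector $X$, the quantity $Z_f$ is nondecreasing and homogeneous of degree $k$. Let $X'$ and $X''$ be independent copies of $X$. The vector $2\min(X',X'')$, taken coordinatewise, has the distribution of $X$, and

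$$Z_f\big(2\min(X',X'')\big)^2\le4^k\,Z_f(X')\,Z_f(X'').$$

Taking expectations proves the second claim. ∎

Few draws of $X$ are therefore needed. The remaining difficulty is that there may be $\Theta(n^k)$ witnesses, and the weight of each one depends on all the others.

## 4 Approximation Through Tree Decompositions

**Detour width.** Two distinct variables $x,z$ are *linked* if there are atoms $i,j$ with $x\in V_i$ and $z\in V_j$, and a path from $x$ to $z$ with no inner vertex in $V_i\cup V_j$. Let $G_q^*$ be the graph of linked pairs. It contains $G_q$.

For a set $B$ of variables, let $\rho^*(B)$ be its fractional edge cover number. This is the least total weight of a nonnegative weighting of the atoms of $q$ in which the atoms containing each variable of $B$ weigh at least $1$. The *detour width* is

$$\mathrm{dw}(q)=\min_{\text{tree decompositions of }G_q^*}\ \ \max_{\text{bags }B}\ \rho^*(B).$$

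An *open 4-path* consists of distinct variables $x,y,z$ such that no atom contains both $x$ and $z$, and four atoms meet $\{x,y,z\}$ in exactly

$$\{x\},\quad\{x,y\},\quad\{y,z\},\quad\{z\}.$$

**Lemma 4.1.** *We have $\mathrm{dw}(q)=1$ if and only if $q$ is acyclic and has no open 4-path.*

*Proof.* A set $B$ has $\rho^*(B)\le1$ exactly when it is contained in an atom. So $\mathrm{dw}(q)=1$ exactly when $q$ is acyclic and $G_q^*=G_q$. An open 4-path links two nonadjacent variables.

Conversely, let nonadjacent variables $u_0,u_r$ be linked through atoms $i,j$, and take a shortest path $u_0,\dots,u_r$ as in the definition. This path is induced. If $r=2$, then $u_0,u_1,u_2$ is an open 4-path with end atoms $i$ and $j$. If $r\ge3$, the same holds with $j$ replaced by an atom containing $u_2$ and $u_3$. ∎

**Example 4.2.** We have $\mathrm{dw}(q_{\mathrm{dir}})=1$ and $\mathrm{dw}(q_{\mathrm{stop}})=2$. The star-schema query

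$$F(x_1,\dots,x_d)\wedge R_1(x_1,a_1)\wedge\dots\wedge R_d(x_d,a_d)$$

has width $1$ for every $d$. For $d\ge2$ it is not hierarchical, so its exact Shapley values are #P-hard [19]. Its lineage can have $\Omega(n^d)$ minimal terms.

Our main algorithmic result is the following.

**Proposition 4.3.** *For every query $q$ and $\delta\in(0,1/2)$, the problem $\mathsf{Approx}(q)$ can be solved with probability at least $1-\delta$ in time $\tilde O(n^{\mathrm{dw}(q)}\varepsilon^{-2}\log(1/\delta))$.*

### 4.1 Locality of waiting times

We first show that waiting times are determined by information attached to single bags. Let $\mathcal K$ be the family of connected components of the graphs $G_q-V_S$, over all $S\subseteq[k]$.

For $K\in\mathcal K$, the set $N(K)$ is a clique of $G_q^*$. Indeed, any two of its variables lie in atoms of the corresponding $S$, and are joined by a path whose inner vertices lie in $K$.

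For a witness $h$, define

$$\ell_K(h)=\min_{h'}\ \max\{X_{h'_j}:V_j\cap K\ne\emptyset\},$$

where $h'$ ranges over the witnesses that agree with $h$ on $N(K)$. This number depends only on the restriction of $h$ to $N(K)$.

**Lemma 4.4.** *For every witness $h$ and atom $i$,*

$$b_i(h)=\min_{S\subseteq[k]\setminus\{i\}}\max\Big(\{X_{h_j}:j\notin S,\ V_j\subseteq V_S\}\cup\{\ell_K(h):K\text{ a component of }G_q-V_S\}\Big).$$

*Proof.* Let $m_S$ be the minimum of $\max_{j\notin S}X_{h'_j}$ over the witnesses $h'$ that agree with $h$ on $V_S$.

For a witness $h'$, put $S(h')=\{j\ne i:h'_j=h_j\}$. Its contribution to $b_i(h)$ is $\max_{j\notin S(h')}X_{h'_j}$, which is at least $m_{S(h')}$. Conversely, if $i\notin S$ and $h'$ agrees with $h$ on $V_S$, then $S\subseteq S(h')$, so $m_S\ge b_i(h)$. Hence $b_i(h)=\min_{S\not\ni i}m_S$.

It remains to show that $m_S$ is the displayed maximum. It is at least that maximum, because $N(K)\subseteq V_S$ for each component $K$. For equality, define $h'$ as $h$ on $V_S$, and as a minimizer for $\ell_K(h)$ on each $K$. Every atom either has its variables in $V_S$, or meets exactly one component $K$ and has its variables in $K\cup N(K)$. So $h'$ is a witness, and it attains the maximum. ∎

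### 4.2 Algorithm

*Proof of Proposition 4.3.* Let $w=\mathrm{dw}(q)$, and fix a tree decomposition of $G_q^*$ that attains $w$. Each $V_j$, and each $N(K)$ with $K\in\mathcal K$, is a clique and so lies in a bag.

**Preprocessing.** For a bag $B$, let $Q_B$ be the join of the projections of all relations onto $B$. It has at most $n^w$ tuples [5] and can be computed in time $\tilde O(n^w)$ [21]. The witnesses are exactly the results of the acyclic join of the $Q_B$. We delete the tuples that extend to no witness.

We use three standard operations on an acyclic join [2, 22, 23]. In time near-linear in the sizes of its relations, one can:

- (a) given weights on tuples, find for each tuple the minimum, over the results extending it, of the largest weight used;
- (b) count the results extending each tuple;
- (c) build a structure that draws a uniform result extending a given tuple in polylogarithmic time.

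Set

$$\Lambda=16n^{k+2}/\varepsilon,\qquad r=\lceil32\cdot8^k/\varepsilon^2\rceil,\qquad P=16rn\Lambda,$$

and use the rates of Equation (2).

**One round.** Draw $X$, and tabulate every $\ell_K$ by (a). Write $\bar s$ for $s$ rounded up to a power of two. The *type* of a witness $h$ is the list of all $\lambda_{h_j}$, all $\overline{X_{h_j}}$ and all $\overline{\ell_K(h)}$.

Rounding commutes with minima and maxima. By Lemma 4.4, the type of $h$ therefore determines

$$\omega_i(h)=\lambda(h)\,v_i\big(\overline{b(h)}\big),$$

and we have

$$\lambda(h)v_i(b(h))\le\omega_i(h)\le2^k\lambda(h)v_i(b(h)).\tag{3}$$

Each entry of the type depends on the restriction of $h$ to a single bag. So the witnesses of a given type are the results of an acyclic join of subrelations of the $Q_B$.

Apply (b) and (c) to each type. For every endogenous fact $f$ of $R_i$, this lets us compute $\Omega_f=\sum_{h:\,h_i=f}\omega_i(h)$ and draw one witness $h$ containing $f$ with probability $\omega_i(h)/\Omega_f$. To draw it, choose a type in proportion to its total weight. Then choose a tuple that extends $f$, in a bag containing $V_i$, in proportion to its count. Finally choose a uniform extension of that tuple.

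Compute $b(h)$ from the tables by Lemma 4.4, and return

$$Y_f=\Omega_f\cdot\frac{\lambda(h)v_i(b(h))}{\omega_i(h)}.$$

If $f$ lies in no witness, return $Y_f=0$.

We have $\mathbb E[Y_f\mid X]=Z_f$, and (3) gives $0\le Y_f\le\Omega_f\le2^kZ_f$. Proposition 3.1 now yields

$$\mathbb EY_f=\pi(f),\qquad\mathbb EY_f^2\le2^k\,\mathbb EZ_f^2\le8^k\pi(f)^2.$$

If all arrival times lie in $[1/P,P]$, there are $(\log P)^{O(1)}$ possible types, and the round takes time $\tilde O(n^w)$.

**Amplification.** A *trial* averages $r$ independent rounds. It aborts and returns zeros if some arrival time falls outside $[1/P,P]$. This happens with probability at most $rn(\Lambda+1)/P\le1/8$.

By Chebyshev's inequality, the average of $r$ copies of $Y_f$ differs from $\pi(f)$ by more than $\varepsilon\pi(f)/2$ with probability at most $1/8$. So a trial is accurate for a given $f$ with probability at least $3/4$. Take the median of $O(\log(n/\delta))$ trials for each fact. With probability at least $1-\delta$, all medians are within a factor $1\pm\varepsilon/2$ of the values $\pi(f)$.

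Finally, replace every median below $n^{-k}/4$ by zero. By (2), we have $|\pi(f)-\mathrm{Sh}(f)|\le\varepsilon n^{-k}/16$. If $\mathrm{Sh}(f)=0$, the median is below the threshold. Otherwise, by (1), it is within a factor $(1\pm\varepsilon/2)(1\pm\varepsilon/16)$ of $\mathrm{Sh}(f)$. It then exceeds the threshold and has relative error at most $\varepsilon$.

Real arithmetic is not needed. Since $Z_f$ is monotone and homogeneous, keeping $O(\log(n/\varepsilon))$ significant bits of each arrival time changes it by a factor $1\pm\varepsilon/100$, which the slack above absorbs. ∎

## 5 The Limits of Near-Linear Time

We now show that queries of larger width are hard, even for sound ranking. We use two hypotheses.

- The *Triangle Hypothesis* says that no algorithm detects a triangle in a graph with $m$ edges in time $m^{1+o(1)}$ [20, Hypothesis 2].
- The *Cyclic Query Hypothesis* says that no cyclic self-join-free Boolean conjunctive query can be evaluated in almost-linear time (see [9, 20]). It implies the first hypothesis.

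Stronger conjectures that prescribe exact exponents, including SETH and the Hyperclique Hypothesis, were refuted in 2026 (see [10, 15]). We use none of them. To our knowledge, those results give neither an almost-linear algorithm for a cyclic query nor a fixed-parameter algorithm for Clique. Our reductions are unconditional.

**Proposition 5.1.** *Suppose that $\mathsf{Rank}(q)$ can be solved in almost-linear time. Then $q$ can be evaluated in almost-linear time. If $q$ has an open 4-path, then triangles can be detected in almost-linear time.*

With Lemma 4.1 and Proposition 4.3, this gives the dichotomy.

**Corollary 5.2.** *Under the Triangle Hypothesis, the following are equivalent for every acyclic query $q$:*

1. *$\mathrm{dw}(q)=1$;*
2. *$\mathsf{Approx}(q)$ can be solved in time $\tilde O(n/\varepsilon^2)$;*
3. *$\mathsf{Rank}(q)$ can be solved in almost-linear time.*

*Under the Cyclic Query Hypothesis, they are equivalent for every query $q$.*

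Grouping by $y$ gives a provenance circuit of linear size for $q_{\mathrm{stop}}$. So, under the Triangle Hypothesis, no replacement for CNF Proxy that runs in almost-linear time in the circuit is sound, even for this one query.

### 5.1 Covering witnesses by boxes

Our reductions use exogenous facts to cancel chosen witnesses. Fix a variable $y$ and a set $W$ of variables. For each $x\in W$, fix an atom $a(x)$ containing $x$, called its *pin*. A *base database* $D_0$ is one in which every position of a variable outside $W$ holds the constant $\bot$.

A *box* $\gamma$ has two parts:

- a connected set $K_\gamma$ of variables that contains $y$, is disjoint from $V_{a(x)}$ for every $x\in W\setminus K_\gamma$, and is such that $I_\gamma=W\cap N(K_\gamma)$ is nonempty;
- a nonempty set $U_x^\gamma$ of constants for each $x\in I_\gamma$.

The box *covers* a witness $h$ of $D_0$ if $h(x)\in U_x^\gamma$ for every $x\in I_\gamma$.

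Given a list of boxes, we use their names as fresh constants and build a database $D$. Its endogenous facts are those of $D_0$. For each box $\gamma$ and each atom meeting $K_\gamma$, we add as exogenous all facts obtained by mapping

- the variables of $K_\gamma$ to $\gamma$,
- each $x\in I_\gamma$ to an element of $U_x^\gamma$, and
- all other variables to $\bot$.

If the variables of $I_\gamma$ are pairwise nonadjacent, the box adds at most $k\sum_x|U_x^\gamma|$ facts.

**Lemma 5.3.** *Let $f\in D_0$ be a fact of an atom containing $y$. Then $\mathrm{Sh}(f)>0$ in $D$ if and only if $f$ belongs to a witness of $D_0$ that no box covers.*

*Proof.* Consider a witness $h'$ of $D$ that uses a fact of a box $\gamma$. It maps some variable of $K_\gamma$ to $\gamma$. Every fact containing the constant $\gamma$ belongs to that box. Since $K_\gamma$ is connected, $h'$ maps all of $K_\gamma$, including $y$, to $\gamma$. It also maps each $x\in I_\gamma$ into $U_x^\gamma$.

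For such an $x$, the fact $h'_{a(x)}$ is endogenous. Indeed, a box $\gamma'$ adds facts to the pin of $x$ only if $x\in K_{\gamma'}$, and these facts have $\gamma'$ at the position of $x$.

Suppose that $f$ belongs to an uncovered witness $h$ of $D_0$, and let $E$ consist of the other $k-1$ facts of $h$. A witness $h'$ in $D_{\mathrm x}\cup E$ must use a fact of some box $\gamma$. Then $h'_{a(x)}=h_{a(x)}$ for every $x\in I_\gamma$, so $h(x)=h'(x)\in U_x^\gamma$. Thus $\gamma$ covers $h$, a contradiction. Hence $q$ is false on $D_{\mathrm x}\cup E$ and true once $f$ is added, so $\mathrm{Sh}(f)>0$.

Conversely, suppose that adding $f$ to some $D_{\mathrm x}\cup E$ turns $q$ true, and let $h$ be a resulting witness. It contains $f$, so $h(y)$ is not the name of a box, and $h$ is a witness of $D_0$. If a box $\gamma$ covered $h$, we could change $h$ to $\gamma$ on $K_\gamma$. This replaces the facts of all atoms meeting $K_\gamma$, including $f$, by exogenous facts. Then $q$ would hold on $D_{\mathrm x}\cup E$, a contradiction. ∎

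### 5.2 The reductions

Each reduction from now on makes a number of ranking calls that is bounded in terms of $q$, and accepts only after verifying a solution. A randomized ranking algorithm can therefore be used, at the price of a number of repetitions that depends only on $q$.

*Proof of Proposition 5.1.* To evaluate $q$, make all facts endogenous. As there are no self-joins, a fact then has positive value exactly when it belongs to a witness. For $i=1,\dots,k$, rank the current database and delete all facts of $R_i$ except the first. If a witness exists, one survives each step. At the end, check whether the remaining facts, at most $k$ of them, satisfy $q$.

Now let $x,y,z$ be an open 4-path, and let $\Gamma$ be a graph with $m$ edges and no isolated vertices. Take $W=\{x,y,z\}$, with pins for $x$ and $z$ that do not contain $y$. Define $D_0$ as follows.

- An atom containing two variables of $W$ holds all ordered pairs of adjacent vertices.
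- An atom containing one variable of $W$ holds all vertices.
- Every other atom holds a single fact.

The remaining positions hold $\bot$. No atom contains both $x$ and $z$, so the witnesses of $D_0$ are the walks $(u,v,u')$ of $\Gamma$.

Place the vertices at the leaves of a balanced binary tree. Call the set of leaves below a node a *dyadic interval*. For every vertex $u$, write the set of its non-neighbors, including $u$ itself, as a union of $O((\deg u+1)\log m)$ dyadic intervals. For each interval $J$ that is used, create a box with

$$K_J=\{y\},\qquad U_x^J=\{u:u\text{ uses }J\},\qquad U_z^J=J.$$

Each vertex lies in $O(\log m)$ intervals. Hence $D$ has $O(m\log m)$ facts and can be built in near-linear time.

A walk $(u,v,u')$ is uncovered exactly when $u$ and $u'$ are adjacent, that is, when it forms a triangle. Rank $D$, fix an atom containing $x$ and $y$, and take its first endogenous fact. By Lemma 5.3, this fact gives an edge of a triangle if $\Gamma$ has one. We check that edge in linear time. ∎

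## 6 Classes of Queries

We now let the query be part of the input, and ask when the exponent of $n$ can be bounded independently of it.

**Proposition 6.1.** *Let $\mathcal Q$ be a recursively enumerable class of queries of bounded arity.*

1. *If all queries of $\mathcal Q$ have detour width at most $w$, then $\mathsf{Approx}$ can be solved on $\mathcal Q$ in randomized time $g(q)\,n^{w+1}\varepsilon^{-3}$, for a computable function $g$.*
2. *If the detour width is unbounded, then $\mathsf{Rank}$ on $\mathcal Q$, parameterized by the query, is W[1]-hard under parameterized Turing reductions. A randomized fixed-parameter algorithm for it would give one for Clique.*

The second part also applies to approximating the value of a single fact within any factor, since $n$ such approximations give a sound ranking.

### 6.1 Obstructions to bounded width

A *fan of size $s$* consists of a connected set $K$ of variables and pairwise nonadjacent variables $x_1,\dots,x_s$. Each $x_l$ must have a neighbor in $K$ and occur in an atom disjoint from $K$.

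**Lemma 6.2.** *The detour width of $q$ is bounded by a function of the treewidth of $G_q$, the length of its longest induced path, and the largest size of a fan.*

*Proof.* Galvin, Rival and Sands [16] proved that, for every $p$, a graph with a sufficiently long path contains an induced path on $p$ vertices or a subgraph $K_{p,p}$. The latter has treewidth $p$. It thus suffices to bound $\mathrm{dw}(q)$ in terms of the largest number $d$ of vertices on a path and the largest size $s$ of a fan.

Take a depth-first search forest of $G_q$. Its branches have at most $d$ vertices, and every edge of $G_q$ joins a vertex to one of its ancestors. Let $\mathrm{sub}(v)$ and $\mathrm{anc}(v)$ be the descendants and the ancestors of $v$, both including $v$.

Let $c$ be a child of $v$. A variable $x\in\mathrm{sub}(c)$ *escapes* $c$ if there are an atom containing $x$ and a path from $x$ to the outside of $\mathrm{sub}(c)$ that meets this atom only in $x$. We may stop the path at its first vertex outside $\mathrm{sub}(c)$, which lies in $\mathrm{anc}(v)$. Let $\mathrm{Esc}(c)$ be the set of variables that escape $c$.

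*Few variables escape.* We claim that at most $ds$ children of $v$ have an escaping variable. Otherwise there are $s+1$ children $c_l$ with escaping variables $x_l$ whose paths all end at the same vertex of $\mathrm{anc}(v)$.

Let $K$ be the union of these paths without their starting points. It is connected and contains a neighbor of every $x_l$. The $x_l$ lie in different subtrees, so they are pairwise nonadjacent. The atom chosen for $x_l$ lies in $\mathrm{sub}(c_l)\cup\mathrm{anc}(v)$. The part of $K$ in this set lies on the path of $x_l$, so the atom is disjoint from $K$. This is a fan of size $s+1$, a contradiction.

A variable other than $c$ that escapes $c$ also escapes a child of $c$. By induction on height, $|\mathrm{Esc}(c)|\le(1+ds)^d$.

*The decomposition.* Give each node $v$ the bag

$$B_v=\mathrm{anc}(v)\cup\bigcup\{\mathrm{Esc}(c):\text{the parent of }c\text{ is in }\mathrm{anc}(v)\}.$$

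The nodes whose bags contain a variable $x$ form a union of sets $\mathrm{sub}(u)$ with $u\in\mathrm{anc}(x)$. These sets are nested, so their union is connected.

Let $x$ and $z$ be linked. If one is an ancestor of the other, they share a bag. Otherwise let $u$ be their lowest common ancestor, with children $c_x$ and $c_z$ leading to them. The linking path first leaves $\mathrm{sub}(c_x)$ at a vertex of $\mathrm{anc}(u)$, which is an inner vertex of the path. So $x$ escapes $c_x$, and symmetrically $z$ escapes $c_z$. Both lie in $B_u$.

After connecting the trees of the forest, we have a tree decomposition of $G_q^*$ with

$$\rho^*(B_v)\le|B_v|\le d+d^2s(1+ds)^d.\qquad∎$$

*Proof of Proposition 6.1.* The algorithm of Proposition 4.3 can be constructed from $q$. Its logarithmic factors are at most $n/\varepsilon$ times a computable function of $q$. This proves the first part.

For the second part, Lemma 6.2 shows that $\mathcal Q$ has unbounded treewidth, unbounded fans, or unbounded induced paths.

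*Unbounded treewidth.* Grohe [17] proved that evaluation is W[1]-hard for every recursively enumerable class of bounded arity whose cores have unbounded treewidth. A self-join-free query is its own core. The proof of Proposition 5.1 reduces evaluation to $k$ ranking calls.

In the other two cases we reduce from Clique. Let $\Gamma$ be a graph and let $t\ge2$. It suffices to output a vertex that lies in a $t$-clique whenever one exists. We then look for a $(t-1)$-clique among its neighbors, and verify the clique at the end. A query with the required fan or path is found by enumerating $\mathcal Q$.

In both cases the variables of $W$ will be pairwise nonadjacent. In $D_0$, an atom containing a variable of $W$ holds all vertices of $\Gamma$ at that position, and every other atom holds one fact. The witnesses of $D_0$ are then all assignments of vertices to $W$.

*Unbounded fans.* Take a fan $K,x_1,\dots,x_t$. Let $W=\{x_1,\dots,x_t\}$, choose pins disjoint from $K$, and let $y\in K$ be a neighbor of $x_1$. For all $i<j$ and all equal or nonadjacent vertices $u,u'$, create a box on $K$ with $U_{x_i}=\{u\}$ and $U_{x_j}=\{u'\}$. Its other sets contain all vertices. The uncovered witnesses are the ordered $t$-cliques.

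*Unbounded induced paths.* Take an induced path $p_{-2t},\dots,p_{2t}$. Put $y=p_0$, and let $W$ consist of

$$x_i=p_{-(2i-1)}\quad\text{and}\quad z_i=p_{2i-1}\qquad(i\in[t]).$$

The pin of $x_i$ is an atom containing $x_i$ and $p_{-2i}$. The pin of $z_i$ is an atom containing $z_i$ and $p_{2i}$. Since the path is induced, a pin contains no further vertex of the path.

Let $K_{ij}$ be the part of the path strictly between $x_i$ and $z_j$. It contains $y$, avoids the pins of $W\setminus K_{ij}$, and satisfies $W\cap N(K_{ij})=\{x_i,z_j\}$. Create a box on $K_{ij}$ with $U_{x_i}=\{u\}$ and $U_{z_j}=\{u'\}$ whenever

- $i=j$ and $u\ne u'$, or
- $i\ne j$ and $u,u'$ are equal or nonadjacent.

A witness $h$ is uncovered exactly when $h(x_i)=h(z_i)$ for all $i$ and these vertices form a $t$-clique.

In both cases, $D$ has size polynomial in $|\Gamma|$ and $|q|$, and some atom contains both $x_1$ and $y$. By Lemma 5.3, the first endogenous fact of that atom in a sound ranking gives the required vertex. ∎

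### 6.2 Removing exogenous facts

These reductions use exogenous facts to force values to zero. We show that the parameterized hardness persists without them, when deciding whether a value is zero is just query evaluation. Following the treatment of bags suggested in [12], let $q^{\mathrm{id}}$ be $q$ with a fresh identifier variable added to each atom.

**Proposition 6.3.** *Let $\mathcal Q$ be a recursively enumerable class of bounded arity. Consider the problem of computing a $2$-faithful ranking for $q^{\mathrm{id}}$, with $q\in\mathcal Q$, on databases without exogenous facts. It has a randomized fixed-parameter algorithm if $\mathcal Q$ has bounded detour width. Otherwise it is W[1]-hard under parameterized Turing reductions.*

*Proof.* An identifier variable is linked only to the variables of its own atom, and is never an inner vertex of an induced path. So a decomposition of $G_q^*$ extends to $q^{\mathrm{id}}$ by adding one leaf bag per atom. Thus $\mathrm{dw}(q^{\mathrm{id}})\le\mathrm{dw}(q)$, which gives the algorithm.

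The reduction for unbounded treewidth uses no exogenous facts. In the other two reductions, let $m=|D_0|$ and $M=4km^2$. Give every fact of $D_0$ one identifier, and replace every exogenous fact by $M$ endogenous copies with distinct identifiers. The first of $M$ copies arrives at rate $M$. So the new Shapley value of $f\in D_0$ equals $\pi(f)$ in $D$, with rate $1$ on $D_0$ and rate $M$ on the facts of the boxes.

Let $f\in D_0$ be a fact of an atom $i$ containing $y$. Suppose first that $f$ belongs to an uncovered witness $h$. With probability at least $m^{-k}$, the first $k$ facts of $D_0$ to arrive are those of $h$, with $f$ last. By the proof of Lemma 5.3, the query then becomes true when $f$ arrives. Hence $\pi(f)\ge m^{-k}$.

Otherwise, every witness $h$ containing $f$ is a covered witness of $D_0$. Rerouting $h$ through a covering box shows that $b_i(h)$ is at most the maximum of at most $k$ exponential variables of rate $M$. Each of them has $k$-th moment $k!/M^k$. We have $\lambda(h)=1$ and $v_i(b)\le b_i^k$, and there are at most $m^k$ such witnesses. Proposition 3.1 gives

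$$\pi(f)\le m^k\cdot\frac{k\cdot k!}{M^k}\le\frac{m^{-k}}4.$$

A $2$-faithful ranking therefore puts the facts of the first kind before those of the second. This is all that the reductions use. ∎

## 7 Conclusion

For self-join-free conjunctive queries, detour width one gives a near-linear ranking with a multiplicative guarantee. Under the stated hypotheses, no other query has one. For recursively enumerable classes of bounded arity, the same width determines whether approximation has a uniform polynomial exponent, unless Clique has a randomized fixed-parameter algorithm.

We do not claim that the exponent $\mathrm{dw}(q)$ is optimal when it exceeds one, and we have not treated self-joins or unions. The copies used in Proposition 6.3 enlarge the database polynomially, which is too much to carry over Corollary 5.2. This leaves the following question.

**Open problem 1.** Which queries admit a near-linear relative approximation of all Shapley values when every fact is endogenous?
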